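# Second-Order Separation and Polynomial Multipliers for Convex Programs over Hyperbolicity Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a finite-dimensional hyperbolicity cone of degree $d\ge 2$. It is shown that every convex set disjoint from $K$ is disjoint from an intersection of at most $d-1$ second-order cones containing $K$. Consequently, every $K$-convex constraint system satisfies Lagrangian duality with dual attainment, for all convex objectives and with no regularity condition, once at most $d-1$ second-order constraints determined by the system are kept outside the Lagrangian. Every program with an affine constraint in $K$ has a semidefinite relaxation of order $d$, depending on the program, with the same value.

For constraints in $K$ or in its dual cone, the multiplier sequence of the sequential Lagrangian dual can be taken to be the values of a Laurent polynomial. Its degree is less than $(N+1)2^d$, where $N$ is the dimension of the constraint space. For feasible affine constraints, $d+1$ terms with fixed exponents and degree $2^{d-1}-1$ suffice, which gives a finite-dimensional exact dual over a closed convex cone. The numbers $d-1$, $d$ and $2^{d-1}-1$ are best possible.

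## 1 Introduction and Preliminaries

We study the model problem

$$(P)\qquad \text{Minimize } f(x)\quad\text{subject to } x\in X,\ \ g(x)\in -S .$$

Here $X$ is a nonempty convex subset of a real vector space, $Z$ is a real vector space of finite dimension $N$, and $S\subset Z$ is a closed convex cone. The function $f:X\to\mathbb R$ is convex and $g:X\to Z$ is $S$-convex. No continuity is assumed. We put $G=-g$, so that the constraint reads $G(x)\in S$. For $\lambda$ in the dual cone $S^+$, the Lagrangian is $L(x,\lambda)=f(x)+\lambda g(x)$. The value $\inf(P)$ is $+\infty$ when (P) is infeasible. We call (P) **affine** if $X$ is a vector space and $g$ is affine; $f$ may still be any convex function.

Our main concern is hyperbolic programming. A homogeneous polynomial $p$ of degree $d\ge1$ on a finite-dimensional space $E$ is **hyperbolic** with respect to $e$ if $p(e)>0$ and, for every $y\in E$,

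$$p(y+te)=p(e)\prod_{i=1}^d\bigl(t+\mu_i(y)\bigr)$$

with real **eigenvalues** $\mu_1(y)\le\dots\le\mu_d(y)$. The set $K=\{y:\mu_1(y)\ge0\}$ is then a **hyperbolicity cone of degree $d$**. The determinant of symmetric $d\times d$ matrices gives the positive semidefinite cone. The class is larger than the semidefinite one: recent preprints [13] construct hyperbolicity cones that have no description by a linear matrix inequality, even with auxiliary variables.

Without a regularity condition, (P) need not have a Lagrange multiplier. Dinh, Jeyakumar and Lee [4] showed that a sequence of multipliers can take its place. For feasible problems with continuous data on a reflexive Banach space, they obtained $(\lambda_n)\subset S^+$ with

$$\inf_{x\in X}\ \liminf_{n\to\infty}L(x,\lambda_n)=\inf(P).\tag{1}$$

Their sequence comes from a closure operation, which gives no information about its form. Yet in their semidefinite example it is simply $nU+V+W/n$ for three fixed matrices. This raises two questions. What finite object lies behind the sequence? And how much of the constraint must be retained for a single multiplier to exist?

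The aim of this paper is to answer both questions for hyperbolicity cones, with no assumption on $f$ and $g$ beyond convexity. Let $K$ have degree $d\ge2$.

- **Separation.** Any convex set that misses $K$ also misses an intersection of at most $d-1$ second-order cones containing $K$ (Theorem 2.1). The number does not depend on the dimension.
- **A single multiplier.** If $S=K$, ordinary Lagrangian duality with attainment holds for every objective after at most $d-1$ second-order constraints are retained (Theorem 3.1). An affine problem has an exact semidefinite relaxation of order $d$ (Theorem 3.2).
- **Polynomial sequences.** If $S=K$ or $S=K^+$, then (1) holds with $\lambda_n=\lambda(n)$ for a Laurent polynomial $\lambda$ of degree less than $(N+1)2^d$ (Theorem 4.1). For feasible affine problems one may take
$$\lambda_n=n^{2^{d-1}-1}\zeta_1+\dots+n^3\zeta_{d-2}+n\,\zeta_{d-1}+\zeta_d+n^{-1}w,$$
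and the coefficients solve an exact dual over a closed convex cone that does not depend on $f$ or $g$ (Theorem 4.2).

Section 5 shows that $d-1$, $d$ and $2^{d-1}-1$ are optimal. The results concern existence and size, and no algorithmic claim is made.

The closest earlier work is facial reduction, due to Borwein and Wolkowicz [3], and Ramana's exact dual for affine semidefinite programs [15, 16]. Pataki [14] extended Ramana's dual to nice cones. These include all hyperbolicity cones, by a theorem of Lourenço, Roshchina and Saunderson [11], whose description of faces by derivative cones we also use. Liu and Pataki [9] gave an exact dual for linear programs over any closed convex cone. These general duals involve tangent spaces or facial reduction cones, and their constraints are in general not closed. For semidefinite and second-order cones, closed constraints can recover the whole tangent space [14, 7]. For hyperbolicity cones the natural quadratic constraint recovers only part of it. The main new step, Lemma 2.2, shows that this part still suffices to lower the degree. The doubling of exponents is familiar from Sturm's work on semidefinite systems [19].

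We write $Z'$ for the dual space and $M^\perp$ for the annihilator of a subspace $M$. A **second-order cone** means a set

$$\Bigl\{y:\ u(y)\ge0,\ w(y)\ge0,\ \sum_j v_j(y)^2\le u(y)w(y)\Bigr\}$$

given by finitely many linear forms $u,w,v_j$. Half-spaces are special cases. The **multiplicity** of $y$ is the number of its zero eigenvalues, and $\operatorname{tr}y=\sum_i\mu_i(y)$. Differentiation in the direction $e$ is denoted by $\partial_e$. The letter $c$ denotes positive constants. We use the following known facts.

**Lemma 1.1** *Let $p$ be hyperbolic of degree $d$ with respect to $e$, with cone $K$.*

(i) *[5, 17] The set $K$ is a closed convex cone with $e\in\operatorname{int}K$. The eigenvalues are continuous and $\operatorname{tr}$ is linear. The space $K\cap-K$ consists of the points of multiplicity $d$, and $p$ is invariant under translation by it. For $0\le k\le d-1$ the polynomial $\partial_e^kp$ is hyperbolic with respect to $e$, with cone*
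$$K^{(k)}=\{y:\ \partial_e^jp(y)\ge0\ \text{ for } k\le j\le d-1\}.$$

(ii) *[6, 8] For any $y,h\in E$ there are real symmetric $d\times d$ matrices $Y,H$ such that $p(te+ry+sh)=p(e)\det(tI+rY+sH)$ for all $r,s,t$. In particular, $ry+sh$ and $rY+sH$ have the same eigenvalues.*

Set $K^{(d)}=E$. Then $K=K^{(0)}\subset K^{(1)}\subset\dots\subset K^{(d)}$, and $K^{(d-1)}=\{y:\operatorname{tr}y\ge0\}$. If $y$ has multiplicity at least $k$, then $\partial_e^jp(y)=0$ for $j<k$. Hence

$$y\in K\iff y\in K^{(k)}\qquad\text{for } y \text{ of multiplicity at least } k.\tag{2}$$

In Section 2, and whenever $S=K$, we assume that $K$ contains no line. For separation and for problem (P) this loses nothing, since one may pass to the quotient by $K\cap-K$.

## 2 Dual Characterizations of Hyperbolic Systems

This section establishes the separation theorem and a Farkas lemma for subspaces. Both rest on the following construction. For $u\in K^+$ put

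$$T(u)=\{v\in E':\ \text{for some } c,\ \ v(y)^2\le c\,u(y)\operatorname{tr}y\ \text{ for all } y\in K\}.$$

This is a linear subspace of $E'$. Let $V(u)\subset E$ be its annihilator. Note that $T(0)=\{0\}$ and $V(0)=E$.

Every $v\in T(u)$ vanishes on the face $K\cap\ker u$, but the converse fails. For instance, let $K\subset\mathbb R^4$ be defined by
$$\begin{pmatrix}y_0&y_1\\y_1&y_2\end{pmatrix}\succeq0,\qquad \begin{pmatrix}y_0&y_2\\y_2&y_3\end{pmatrix}\succeq0,$$
and let $u=y_3$. The form $y_1$ vanishes on $K\cap\ker u$, while the points $(1,s,s^2,s^4)$ show that $y_1\notin T(u)$. We therefore measure progress by multiplicity rather than by faces.

**Lemma 2.1** *Let $0\le k\le d-1$ and $0\ne u\in(K^{(k)})^+$. Then $u\in K^+$, and there is $c$ such that $\mu_{k+1}(y)\le c\,u(y)$ for all $y\in K$.*

**Proof.** The first assertion follows from $K\subset K^{(k)}$. Let $y\in K$ with $\mu_{k+1}(y)>0$, and let $\sigma_j$ be the $j$th elementary symmetric function of its eigenvalues. Then

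$$\partial_e^kp(y+te)=k!\,p(e)\bigl(\sigma_{d-k}+(k+1)\sigma_{d-k-1}\,t+\cdots\bigr).$$

We have $\sigma_{d-k}\ge\mu_{k+1}\cdots\mu_d>0$ and $\sigma_{d-k-1}\le\binom d{k+1}\mu_{k+2}\cdots\mu_d$. So the eigenvalues $\nu_1\le\dots\le\nu_{d-k}$ of $y$ for $\partial_e^kp$ are positive, and

$$\frac1{\nu_1}\le\sum_i\frac1{\nu_i}=\frac{(k+1)\sigma_{d-k-1}}{\sigma_{d-k}}\le\frac{(k+1)\binom d{k+1}}{\mu_{k+1}(y)} .$$

Since $y-\nu_1e\in K^{(k)}$, we get $u(y)\ge\nu_1u(e)$. Finally $u(e)>0$, because $e\in\operatorname{int}K^{(k)}$ and $u\ne0$. $\square$

**Lemma 2.2** *Let $0\le k\le d-1$ and $0\ne u\in(K^{(k)})^+$. Then every point of $V(u)$ has multiplicity at least $k+1$.*

**Proof.** For $0<t\le1$ let

$$\Omega_t=\{y\in K:\ \operatorname{tr}y\le1,\ u(y)\le t\}.$$

This is a compact convex set that contains $0$ and has nonempty interior. Let $|\cdot|_t$ be the norm with unit ball $\Omega_t-\Omega_t$. Since $t\Omega_1\subset\Omega_t$, we have

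$$|h|_t\le|h|_1/t.\tag{3}$$

Define the linear subspace

$$W=\{h\in E:\ \sqrt t\,|h|_t\to0\ \text{ as } t\downarrow0\}.$$

We show that the points of $W$ have multiplicity at least $k+1$, and then that $V(u)\subset W$.

*Step 1.* Let $0\ne h\in W$, fix $t$, and put $\varepsilon=1/|h|_t$. Write $\varepsilon h=y'-y''$ with $y',y''\in\Omega_t$, and let $y=y'+y''$. Then $y\pm\varepsilon h\in K$ and $\mu_d(y)\le2$. By Lemma 2.1, $\mu_{k+1}(y)\le2ct$, with $c$ independent of $t$.

Take $Y,H$ as in Lemma 1.1(ii). The matrices $Q_\pm=Y\pm\varepsilon H$ are positive semidefinite with sum $2Y$, so $\|Q_\pm\|\le4$. Let $\xi$ be a unit vector in the span of $k+1$ orthonormal eigenvectors of $Y$ belonging to its smallest eigenvalues. Then $\xi^TQ_\pm\xi\le4ct$, and hence

$$\|Q_\pm\xi\|^2\le\|Q_\pm\|\;\xi^TQ_\pm\xi\le16ct .$$

As $2\varepsilon H=Q_+-Q_-$, it follows that $\|H\xi\|\le4\sqrt{ct}\,|h|_t$ for all unit vectors $\xi$ in a space of dimension $k+1$. So at least $k+1$ eigenvalues of $H$, and therefore of $h$, have modulus at most $4\sqrt{ct}\,|h|_t$. The eigenvalues of $h$ do not depend on $t$, and the bound tends to zero. Thus $h$ has multiplicity at least $k+1$.

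*Step 2.* Let $v\in W^\perp$. The family $(\Omega_t)$ is semialgebraic, so there is a semialgebraic choice $y(t)$ of a maximizer of $|v|$ on $\Omega_t$. This curve is bounded, so it has a Puiseux expansion at $0$ (see [2]). Thus, for some integer $r\ge1$ and fixed vectors $y_j$,

$$y(t)=\sum_{j=0}^{r-1}t^{j/r}y_j+O(t)\qquad(t\downarrow0).$$

For $i=0,\dots,r-1$ we have $y(2^{-i}t)\in\Omega_t$. By (3), a remainder $O(t)$ is bounded in the norm $|\cdot|_t$. Therefore

$$\Bigl|\sum_{j=0}^{r-1}2^{-ij/r}\,t^{j/r}y_j\Bigr|_t=O(1),\qquad i=0,\dots,r-1 .$$

The Vandermonde matrix $(2^{-ij/r})_{i,j}$ is invertible, so $|y_j|_t=O(t^{-j/r})$ for each $j$. Hence $y_j\in W$, and so $v(y_j)=0$, whenever $j/r<1/2$. This gives $v(y(t))=O(\sqrt t)$.

Enlarging the constant, we obtain $|v|\le c\sqrt t$ on $\Omega_t$ for all $t\in(0,1]$. Now let $y\in K$ with $\operatorname{tr}y=1$. If $0<u(y)\le1$, take $t=u(y)$; if $u(y)=0$, let $t\downarrow0$. In both cases $v(y)^2\le c^2u(y)$. When $u(y)>1$, such an estimate holds because $v$ is bounded on $K\cap\{\operatorname{tr}=1\}$. By homogeneity, $v\in T(u)$.

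Thus $W^\perp\subset T(u)$, that is, $V(u)\subset W$. $\square$

**Theorem 2.1 (Second-Order Separation).** *Let $K$ be a hyperbolicity cone of degree $d\ge2$ and let $C\subset E$ be any convex set. There is an intersection $R\supset K$ of $k\le d-1$ second-order cones (with $R=E$ if $k=0$) for which one of the following holds:*

(a) $C\cap R\subset K$;

(b) *$k\le d-2$, $\ C\cap R\cap K^{(k)}\subset K$, and $C\cap R$ meets $\operatorname{int}K^{(k)}$.*

*In particular, if $C\cap K=\emptyset$, then $C\cap R=\emptyset$.*

**Proof.** For $u\in K^+$ choose a basis $(v_j)$ of $T(u)$, scaled so that the second-order cone

$$R(u)=\Bigl\{y:\ u(y)\ge0,\ \operatorname{tr}y\ge0,\ \sum_jv_j(y)^2\le u(y)\operatorname{tr}y\Bigr\}$$

contains $K$. A point of $R(u)$ with $u(y)\le0$ belongs to $V(u)$.

We construct convex sets $C_k=C\cap R(u_1)\cap\dots\cap R(u_k)$ whose points have multiplicity at least $k$, starting with $C_0=C$. By (2), such a set satisfies $C_k\cap K^{(k)}\subset K$.

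Suppose that $k\le d-2$. If $C_k$ is empty, then (a) holds. If $C_k$ meets $\operatorname{int}K^{(k)}$, then (b) holds. Otherwise the separation theorem gives a nonzero $u_{k+1}\in(K^{(k)})^+$ that is nonpositive on $C_k$. Then

$$C_{k+1}=C_k\cap R(u_{k+1})\subset V(u_{k+1}),$$

and by Lemma 2.2 its points have multiplicity at least $k+1$.

If the construction reaches $k=d-1$, then $C_k\subset R(u_1)\subset\{\operatorname{tr}\ge0\}=K^{(d-1)}$, so (a) holds.

Finally, (b) implies $C\cap K\ne\emptyset$. This proves the last assertion. $\square$

The theorem is not a consequence of convexity, or even of semidefinite representability.

**Example 2.1** The cone $K_4=\{y\in\mathbb R^3:(y_1^4+y_2^4)^{1/4}\le y_3\}$ is a projection of a cone defined by second-order constraints. It misses the line $\{(1,r,r):r\in\mathbb R\}$. We claim that this line meets every cone $\{y:\Phi(y)\succeq0\}$ containing $K_4$, where $\Phi$ is linear. In particular, it meets every finite intersection of second-order cones containing $K_4$.

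Let $a=(0,1,1)$, $h=(1,0,0)$ and $y_s=(s,1,1+s^4)\in K_4$. For $\xi\in\ker\Phi(a)$ we have
$$0\le\xi^T\Phi(y_s)\xi=s\,\xi^T\Phi(h)\xi+O(s^4)$$
for both signs of $s$. So $\xi^T\Phi(h)\xi=0$, and then $\|\Phi(y_s)\xi\|^2=O(s^4)$. This forces $\Phi(h)\xi=0$. Hence $\Phi(h+ra)\succeq0$ for large $r$.

When the convex set is a subspace, each second-order cone can be taken to involve just one form $v$. This follows from the next alternative.

**Lemma 2.3** *Let $0\le k\le d$ and $\bar u\in K^+$, and suppose that all points of $V(\bar u)$ have multiplicity at least $k$. Let $M$ be a subspace and let $z\in E'$ be nonnegative on $M\cap K$. Then there are $u\in(K^{(k)})^+$ and $v\in T(\bar u)$ for which one of the following holds:*

(a) $u+v-z\in M^\perp$;

(b) *$k\le d-2$, $\ u\ne0$ and $u+v\in M^\perp$.*

**Proof.** Put $M'=M\cap V(\bar u)$, so that $M'^\perp=M^\perp+T(\bar u)$. By (2), $z$ is nonnegative on $M'\cap K^{(k)}$.

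Suppose that $M'$ meets $\operatorname{int}K^{(k)}$, or that $k\ge d-1$, in which case $K^{(k)}$ is polyhedral. Then $(M'\cap K^{(k)})^+=(K^{(k)})^++M'^\perp$, and (a) follows. In the remaining case, separating $M'$ from $\operatorname{int}K^{(k)}$ gives a nonzero $u\in(K^{(k)})^+\cap M'^\perp$, and (b) follows. $\square$

**Theorem 2.2** *Let $d\ge2$, let $M\subset E$ be a subspace and let $z\in E'$. The following statements are equivalent:*

(i) $y\in M\cap K\Longrightarrow z(y)\ge0$.

(ii) *There are $k\le d-1$, forms $u_1,\dots,u_k\in K^+$ and $u_{k+1}\in(K^{(k)})^+$, and forms $v_i\in T(u_i)$ for $1\le i\le k$, such that, with $v_0=0$,*
$$u_i+v_{i-1}\in M^\perp\quad(1\le i\le k),\qquad u_{k+1}+v_k-z\in M^\perp .$$

(iii) *There is a linear map $\Phi$ from $E$ to the symmetric $d\times d$ matrices such that $\Phi(y)\succeq0$ for all $y\in K$, and*
$$y\in M,\ \ \Phi(y)\succeq0\Longrightarrow z(y)\ge0 .$$

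**Proof.** [(i) $\Rightarrow$ (ii)] Start with $k=0$ and $u_0=0$, and apply Lemma 2.3 with $\bar u=u_k$. Call the resulting forms $u_{k+1}$ and $v_k$. In case (a) we are done. In case (b), Lemma 2.2 allows us to continue with $k+1$ in place of $k$. Case (b) cannot occur at $k=d-1$.

[(ii) $\Rightarrow$ (iii)] Put $v_i=0$ for $i>k$ and $u_i=0$ for $i>k+1$, and define

$$\Phi=\begin{pmatrix}u_1&&&v_1\\&\ddots&&\vdots\\&&u_{d-1}&v_{d-1}\\v_1&\cdots&v_{d-1}&\beta\operatorname{tr}\end{pmatrix}.$$

For large $\beta>0$ and every $y\in K$, the matrix $\Phi(y)$ is a sum of positive semidefinite $2\times2$ blocks, by the definition of $T(u_i)$.

Now let $y\in M$ with $\Phi(y)\succeq0$. For $i\le k$, if $v_{i-1}(y)=0$ then $u_i(y)=0$, and semidefiniteness gives $v_i(y)=0$. Hence $v_k(y)=0$ and $z(y)=u_{k+1}(y)$. If $k\le d-2$, this is a diagonal entry of $\Phi(y)$. If $k=d-1$, it is a nonnegative multiple of the last diagonal entry, since $(K^{(d-1)})^+=\mathbb R_+\operatorname{tr}$. So $z(y)\ge0$.

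[(iii) $\Rightarrow$ (i)] This is immediate. $\square$

The implication (i) $\Rightarrow$ (ii) holds for $d=1$ too, with the same proof.

## 3 Lagrangian Duality and Exact Relaxations

We now apply the separation theorem to (P). The first result says that every failure of Lagrangian duality over $K$ is removed by retaining at most $d-1$ second-order constraints.

**Theorem 3.1 (Lagrangian Duality).** *Let $S=K$ be a hyperbolicity cone of degree $d\ge2$.*

(i) *There is an intersection $R\supset K$ of at most $d-1$ second-order cones, depending only on $K$, $X$ and $g$, such that for every convex $f:X\to\mathbb R$,*
$$\inf(P)=\max_{\lambda\in K^+}\ \inf\{L(x,\lambda):\ x\in X,\ G(x)\in R\}.$$

(ii) *For each such $f$ there is an intersection $R'\supset K$ of at most $d-1$ second-order cones such that*
$$\inf(P)=\inf\{f(x):\ x\in X,\ G(x)\in R'\}.$$

**Proof.** Apply Theorem 2.1 to the convex set $C=G(X)-K$, and let $X_R=\{x\in X:G(x)\in R\}$. Since $K\subset R$, the map $g$ is $R$-convex. So $X_R$ is convex, and it contains the feasible set. The inequality $\ge$ in (i) is weak duality.

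In case (a), $X_R$ is the feasible set. We may then take $\lambda=0$ and $R'=R$.

In case (b), a point $x\in X_R$ is feasible if and only if $G(x)\in K^{(k)}$. Moreover, there are $x_0\in X$ and $y\in K$ with $G(x_0)-y\in R\cap\operatorname{int}K^{(k)}$. Adding $y$ gives $G(x_0)\in R\cap\operatorname{int}K^{(k)}$. Thus (P) is equivalent to a $K^{(k)}$-convex program on $X_R$ that satisfies Slater's condition.

The classical multiplier theorem gives $\lambda\in(K^{(k)})^+\subset K^+$ with $L(\cdot,\lambda)\ge\inf(P)$ on $X_R$; if $\inf(P)=-\infty$, take $\lambda=0$. This proves (i). For (ii), take $R'=R\cap\{y:\lambda(y)\ge0\}$, and recall that $k\le d-2$. $\square$

**Lexicographic Multipliers**

Given $z_1,\dots,z_{m+1}\in Z'$, put $M_0=Z$ and $M_j=\ker z_1\cap\dots\cap\ker z_j$. We call the list **lexicographically nonnegative** on $S$ if $z_{j+1}\ge0$ on $S\cap M_j$ for $0\le j\le m$. The next lemma is a form of facial reduction [3] and of lexicographic separation [12]. We include its proof for completeness.

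**Lemma 3.1** *Let $S$ be any closed convex cone in $Z$, and suppose that $\alpha=\inf(P)>-\infty$.*

(i) *There is a list $z_1,\dots,z_{m+1}$ with $m\le N$, lexicographically nonnegative on $S$, with the following property. For each $x\in X$, either the first nonzero number among $z_1(G(x)),\dots,z_m(G(x))$ is negative, or all of them vanish and $f(x)-z_{m+1}(G(x))\ge\alpha$.*

(ii) *If (P) is affine, there are a subspace $M\supset G(X)$ and a form $z$, nonnegative on $S\cap M$, such that $f-z\circ G\ge\alpha$ on $X$ when $\alpha$ is finite, and $z\circ G\equiv-1$ when $\alpha=+\infty$.*

**Proof.** (i) Let $\Delta=G(X)-S$, a convex set. Suppose that $\Delta\cap M_j$ is nonempty and is not a neighbourhood of $0$ in $M_j$. Then we can choose $z_{j+1}$, not identically zero on $M_j$, that is nonpositive on $\Delta\cap M_j$. This set is stable under subtraction of elements of $S\cap M_j$, so $z_{j+1}\ge0$ on $S\cap M_j$. The process stops after $m\le N$ steps. Since $G(x)\in\Delta$, a first nonzero value $z_j(G(x))$ with $j\le m$ is negative.

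If $\Delta\cap M_m$ is empty, take $z_{m+1}=0$. Otherwise $\Delta\cap M_m$ is a neighbourhood of $0$ in $M_m$, and $\alpha$ is finite. On this set consider the convex function

$$F(y)=\inf\{f(x):\ x\in X,\ G(x)-y\in S\}.$$

It has the finite value $\alpha$ at the interior point $0$. Hence there is $z_{m+1}$ with $F(y)\ge\alpha+z_{m+1}(y)$ on $\Delta\cap M_m$. For $y\in S\cap M_m$ we have $F(-y)\le\alpha$, so $z_{m+1}(y)\ge0$. For $G(x)\in M_m$ we have $f(x)\ge F(G(x))\ge\alpha+z_{m+1}(G(x))$.

(ii) Suppose that $\alpha$ is finite, and use the list from (i). If $j<m$ and $G(X)\subset M_j$, then $z_{j+1}\circ G$ is a nonpositive affine function, hence constant. It is nonnegative at a feasible point, so it is zero. By induction $G(X)\subset M_m$, and we take $M=M_m$ and $z=z_{m+1}$.

If $\alpha=+\infty$, then $0\notin G(X)$. Let $M=\operatorname{span}G(X)$ and choose $z$ with $G(X)=\{y\in M:z(y)=-1\}$. If $z(y)<0$ for some $y\in S\cap M$, then a positive multiple of $y$ lies in $G(X)\cap S$, which is impossible. $\square$

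**Semidefinite Relaxation**

**Theorem 3.2** *Let (P) be affine, and let $S=K$ be a hyperbolicity cone of degree $d\ge2$. There is a linear map $\Phi$ into the symmetric $d\times d$ matrices, depending on (P), such that $\Phi(y)\succeq0$ for all $y\in K$ and*

$$\inf(P)=\inf\{f(x):\ \Phi(G(x))\succeq0\}.$$

*In particular, if (P) is infeasible, so is this relaxation.*

**Proof.** If $\inf(P)=-\infty$, take $\Phi=0$. Otherwise take $M$ and $z$ from Lemma 3.1(ii), and take $\Phi$ from Theorem 2.2(iii). If $\Phi(G(x))\succeq0$, then $z(G(x))\ge0$. This gives $f(x)\ge\inf(P)$ when the value is finite, and it is impossible when the value is $+\infty$. $\square$

## 4 Polynomial Sequential Duality

In this section we determine the form of the sequence in (1). By a **polynomial multiplier** of degree at most $D$ we mean a Laurent polynomial

$$\lambda(t)=\sum_{j=-1}^Dt^j\ell_j,\qquad\ell_j\in Z',$$

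such that $\lambda(t)\in S^+$ for all real $t\ge1$. For such a multiplier, $\lim_{t\to\infty}L(x,\lambda(t))$ exists in $[-\infty,+\infty]$ for every $x$.

The case $S=K^+$ needs an estimate for tangent cones. That these are again hyperbolicity cones is known [1, 18]; the proof below gives this as well. Fix a norm on $E$.

**Lemma 4.1** *Let $K'$ be a hyperbolicity cone of degree $\delta$ with respect to $e$, possibly containing lines. Let $h\in K'$ with $-h\notin K'$, and put $K''=\operatorname{cl}(K'+\mathbb Rh)$. Then $K''$ is either $E$ or a hyperbolicity cone with respect to $e$ of degree less than $\delta$. Moreover, there is $c$ such that*

$$sh+y+c\,\frac{\|y\|^2}{s}\,e\in K'\qquad\text{for all } y\in K'',\ s>0.\tag{4}$$

**Proof.** Let $q$ be the polynomial of $K'$. Let $r<\delta$ be the multiplicity of $h$, and let $\gamma$ be its least positive eigenvalue. Given $y$, take $Y,H$ as in Lemma 1.1(ii). After an orthogonal change of basis, $H=\operatorname{diag}(H_1,0)$ with $H_1\succeq\gamma I$ of order $\delta-r$. Let $Y_{22}$ be the lower right $r\times r$ block of $Y$.

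Let $q_h(y)$ be the coefficient of $s^{\delta-r}$ in $q(sh+y)$. This is a homogeneous polynomial of degree $r$, and

$$q_h(y+te)=q(e)\det H_1\,\det(Y_{22}+tI).$$

If $r\ge1$, it follows that $q_h$ is hyperbolic and that its cone $\widetilde K$ consists of the points $y$ with $Y_{22}\succeq0$. If $r=0$, put $\widetilde K=E$. In both cases $\widetilde K$ is closed and contains $K'+\mathbb Rh$.

Let $y\in\widetilde K$ and $\rho=\|Y\|$. By continuity and homogeneity of the eigenvalues, $\rho\le\kappa\|y\|$ for a constant $\kappa$. For a unit vector $\xi=(\xi_1,\xi_2)$,

$$\xi^T(sH+Y)\xi\ge s\gamma\|\xi_1\|^2-3\rho\|\xi_1\|\ge-\frac{9\rho^2}{4s\gamma}.$$

This proves the inclusion in (4) for $y\in\widetilde K$. Letting $s\to\infty$ in it gives $\widetilde K\subset K''$, so $\widetilde K=K''$. $\square$

**Proposition 4.1** *Let $S$ be a hyperbolicity cone $K$ of degree $d$, or its dual $K^+$.*

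(i) *Let $z_1,\dots,z_{m+1}$ be lexicographically nonnegative on $S$. There is a polynomial multiplier $\lambda$ of degree less than $(m+1)2^d$ with the following limits as $t\to\infty$. If $y\in M_m$, then $\lambda(t)(y)\to z_{m+1}(y)$. Otherwise $\lambda(t)(y)\to\pm\infty$, with the sign of the first nonzero $z_j(y)$.*

(ii) *Let $M$ be a subspace and let $z$ be nonnegative on $S\cap M$. There is a polynomial multiplier*
$$\lambda(t)=\sum_{i=1}^dt^{2^{d-i}-1}\zeta_i+t^{-1}w\tag{5}$$
*such that $\zeta_1,\dots,\zeta_{d-1}$ and $\zeta_d-z$ belong to $M^\perp$.*

**Proof.** In each case we construct a list $\zeta_1,\dots,\zeta_l$, some of whose members are marked. Its exponents are defined by $a_l=0$ and, for $i<l$,

$$a_i=2a_{i+1}+1\ \text{ if } \zeta_i \text{ is marked},\qquad a_i=a_{i+1}+1\ \text{ otherwise}.$$

We then show that, for a suitable $w$,

$$\lambda(t):=\sum_{i=1}^lt^{a_i}\zeta_i+t^{-1}w\in S^+\qquad(t\ge1).\tag{6}$$

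In (i), the first $l-1$ members will include at most $d$ marked and at most $m$ unmarked ones. Backward induction then gives $a_1+1\le(m+1)2^d$. In (ii) we will have $l\le d$, with the first $l-1$ members all marked. Then $a_i=2^{l-i}-1$, and (5) follows by prefixing zeros to the list.

*The case $S=K$.* For (i), start with $j=k=0$ and $\bar u=0$. Apply Lemma 2.3 to $\bar u$, $M_j$ and $z_{j+1}$, append the resulting form $u+v$ to the list, and update as follows.

- If $u\ne0$, mark this member, replace $\bar u$ by $u$, and increase $k$ by one. Lemma 2.2 preserves the hypothesis of Lemma 2.3.
- If alternative (a) occurred, increase $j$ by one.

Stop when $j=m+1$. Each step increases $j$ or $k$. Since $(K^{(d)})^+=\{0\}$, at most $d$ members are marked. Each unmarked member comes from alternative (a), and so does the last member. Thus the counts above hold.

The members produced at a given value of $j$ vanish on $M_j$, except for the last of them, which agrees with $z_{j+1}$ on $M_j$. As the exponents decrease strictly to zero, $\lambda(t)(y)$ has the stated limits.

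For (ii), take the list $\zeta_i=u_i+v_{i-1}$, $1\le i\le k+1$, from Theorem 2.2(ii), and mark its first $k$ members.

It remains to prove (6). In both lists each member has the form $u+v$ with $u\in K^+$. We have $u=0$ for every unmarked member other than the last. Also $v\in T(\bar u)$, where $\bar u$ is the $u$-part of the nearest earlier marked member, and $v=0$ if there is no such member.

Fix a marked index $i<l$, with $u$-part $\bar u$. Let $v(t)$ be the sum of the terms $t^{a_j}v$ over those later members whose nearest earlier marked member is $\zeta_i$. For $y\in K$ and $t\ge1$,

$$|v(t)(y)|\le c\,t^{a_{i+1}}\sqrt{\bar u(y)\operatorname{tr}y}\le t^{a_i}\bar u(y)+\frac{c^2}{4t}\operatorname{tr}y .$$

Summing over the marked indices proves (6), with $w$ a multiple of $\operatorname{tr}$.

*The case $S=K^+$.* Now $Z'=E$ and $S^+=K$. For a list $\zeta_1,\dots,\zeta_l$ put

$$K_0=K,\qquad K_i=\operatorname{cl}(K_{i-1}+\mathbb R\zeta_i).$$

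Our lists will satisfy $\zeta_i\in K_{i-1}$ for all $i$. We mark $\zeta_i$ when $-\zeta_i\notin K_{i-1}$. An unmarked member leaves the cone unchanged. By Lemma 4.1, a marked member lowers its degree, where $E$ is given degree zero. So at most $d$ members are marked.

For (i), take $\zeta_i=z_i$. Then $K_i=(S\cap M_i)^+$, so $\zeta_i\in K_{i-1}$, and the limits are clear.

For (ii), proceed as long as $K_{i-1}$ has degree at least two and there is $\zeta_i\in K_{i-1}\cap M^\perp$ with $-\zeta_i\notin K_{i-1}$, appending such a member each time. This stops after $l-1\le d-1$ steps. At that point either $K_{l-1}$ is polyhedral or $K_{l-1}\cap M^\perp\subset-K_{l-1}$. In both cases $K_{l-1}+M^\perp$ is closed, by the standard closedness criterion for sums of convex cones. It therefore contains $\operatorname{cl}(K+M^\perp)=(S\cap M)^+$, and so it contains $z$. Choose $\zeta_l\in K_{l-1}\cap(z+M^\perp)$.

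To prove (6), we show by backward induction on $i$ that, for some $c_i\ge0$,

$$\eta_i(t):=\sum_{j>i}t^{a_j}\zeta_j+\frac{c_i}t\,e\in K_i\qquad(t\ge1).$$

For $i=l-1$ this says that $\zeta_l\in K_{l-1}$. Suppose that it holds for some $i\ge1$. If $\zeta_i$ is unmarked, then $K_{i-1}=K_i$ and $t^{a_i}\zeta_i+\eta_i(t)\in K_{i-1}$. If $\zeta_i$ is marked, apply (4) with $h=\zeta_i$, $y=\eta_i(t)$ and $s=t^{a_i}$. Since $\|\eta_i(t)\|\le c\,t^{a_{i+1}}$, the added multiple of $e$ is $O(1/t)$, and the assertion follows for $i-1$. The case $i=0$ is (6). $\square$

**Theorem 4.1 (Polynomial Sequential Duality).** *Let $S$ be a hyperbolicity cone of degree $d$ or the dual of such a cone. For every problem (P), feasible or not, there is a polynomial multiplier $\lambda$ of degree less than $(N+1)2^d$ such that*

$$\inf_{x\in X}\ \lim_{t\to\infty}L(x,\lambda(t))=\inf(P).\tag{7}$$

*If $S$ is any closed convex semialgebraic cone, (7) still holds for some polynomial multiplier, with no assertion about its degree.*

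**Proof.** For feasible $x$ we have $L(x,\lambda(t))\le f(x)$, so the inequality $\le$ holds for every polynomial multiplier. If $\inf(P)=-\infty$, take $\lambda=0$. Otherwise apply Proposition 4.1(i) to the list of Lemma 3.1(i). For each $x$, the limit in (7) is then either $+\infty$ or $f(x)-z_{m+1}(G(x))\ge\inf(P)$.

Now let $S$ be semialgebraic. It suffices to obtain the limits in Proposition 4.1(i). All the $z_j$ vanish on $S\cap-S$, so we may assume that $S$ contains no line. Choose $w\in\operatorname{int}S^+$ and put $B_j=\{y\in S\cap M_j:w(y)=1\}$, a compact set.

We argue by backward induction, starting from $z_{m+1}\ge0$ on $B_m$ and $a_{m+1}=0$. Suppose that $\eta(t)=\sum_{i>j}t^{a_i}z_i$ satisfies $\eta(t)\ge-c/t$ on $B_j$ for all $t\ge1$. The form $z_j$ is nonnegative on $B_{j-1}$, and it is positive on the compact subset where $\eta(t)\le-2c/t$. Hence there is a least $s(t)\ge0$ such that

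$$s(t)z_j+\eta(t)\ge-2c/t\quad\text{on } B_{j-1}.$$

The function $s(t)$ is semialgebraic. So there is an integer $a_j>a_{j+1}$ with $s(t)\le t^{a_j}$ for all large $t$. Enlarging the constant covers the remaining bounded range of $t$. At $j=0$ we obtain the polynomial multiplier $\sum_it^{a_i}z_i+cw/t$, which has the required limits. $\square$

Taking $\lambda_n=\lambda(n)$ gives (1), with a true limit in place of the lower limit. The degree bound does not depend on $f$ or $g$, however flat they may be.

**A Finite-Dimensional Exact Dual**

Let $\mathcal P\subset(Z')^{d+1}$ be the set of all $(\zeta_1,\dots,\zeta_d,w)$ for which the form (5) belongs to $S^+$ for every $t\ge1$. This is a closed convex cone, and it depends only on $S$ and $d$. For an affine problem define

$$(\widehat D)\qquad\begin{array}{ll}\text{Maximize}&\displaystyle\inf_{x\in X}\{f(x)+\zeta_d\,g(x)\}\\[2mm]\text{subject to}&\zeta_i\circ g=0\quad(1\le i\le d-1),\qquad(\zeta_1,\dots,\zeta_d,w)\in\mathcal P .\end{array}$$

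When $f$ is linear and $X$ is finite-dimensional, this is a conic linear program in $(d+1)N$ variables.

**Theorem 4.2** *Let (P) be affine, and let $S$ be a hyperbolicity cone of degree $d$ or the dual of such a cone.*

(i) *If (P) is feasible, then $\inf(P)=\max(\widehat D)$, and each optimal point of $(\widehat D)$ gives a multiplier (5) that satisfies (7).*

(ii) *(P) is infeasible if and only if $(\widehat D)$ has a feasible point with $\zeta_d\circ g\equiv1$.*

**Proof.** At a feasible point of $(\widehat D)$,

$$\lambda(t)g(x)=\zeta_d\,g(x)+t^{-1}w\,g(x).$$

So the objective of $(\widehat D)$ equals the left side of (7). If $x$ is feasible for (P), letting $t\to\infty$ gives $\zeta_d\,g(x)\le0$. This proves weak duality and the "if" part of (ii).

If $\inf(P)=-\infty$, the zero point is optimal. Otherwise apply Proposition 4.1(ii) to the pair $M,z$ of Lemma 3.1(ii). The resulting point is feasible for $(\widehat D)$ and satisfies $\zeta_d\circ G=z\circ G$. This proves (i) and the "only if" part of (ii). $\square$

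For $S=K$, quadratic polynomials are enough to write down an exact dual. Indeed, for $u\in K^+$, a form $v$ belongs to $T(u)$ if and only if, for some $\beta\ge0$,

$$s^2u+sv+\beta\operatorname{tr}\in K^+\qquad\text{for all } s\in\mathbb R .$$

By Theorem 2.2 and Lemma 3.1(ii), we may replace $\mathcal P$ by $d-1$ such closed convex constraints on triples $(u_i,v_i,\beta_i)$, together with $u_d\in K^+$, and set $\zeta_i=u_i+v_{i-1}$ with $v_0=0$. For the semidefinite cone this is a variant of Ramana's dual [15, 14].

## 5 Sharpness

The lower bounds follow from a stability estimate.

**Lemma 5.1** *Let (P) be affine with $X=\mathbb R^n$ and finite value $\alpha$. Suppose that (7) holds for a Laurent polynomial $\lambda$, with any finite number of negative powers, whose exponents are at most $D\ge0$ and whose values lie in $S^+$ for $t\ge1$. Fix $h\in Z$ and a bounded set $B\subset X$. Then there is $c$ such that*

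$$x\in B,\quad0<\varepsilon\le1,\quad G(x)+\varepsilon h\in S\quad\Longrightarrow\quad f(x)\ge\alpha-c\,\varepsilon^{1/(D+1)} .$$

**Proof.** Write $\lambda(t)=\sum_jt^j\ell_j$. Suppose that $\ell_j\circ G\ne0$ for some $j>0$, and take the largest such $j$. By (7), the affine function $\ell_j\circ G$ is nonpositive, so it is a negative constant. Then $\lambda(t)(G(x))<0$ for feasible $x$ and large $t$, a contradiction.

Thus $\ell_j\circ G=0$ for $j>0$, and (7) gives $f-\alpha\ge\ell_0\circ G$. For $x$ as in the statement and $t\ge1$,

$$\ell_0(G(x))\ge\lambda(t)(G(x))-c/t\ge-c\,\varepsilon t^D-c/t .$$

Take $t=\varepsilon^{-1/(D+1)}$. $\square$

**Example 5.1** The following chain is of the type introduced by Sturm [19]. Let $S$ be the positive semidefinite cone of order $d\ge2$. For $x\in\mathbb R^{d-1}$, let $G(x)$ be the symmetric matrix with diagonal $(0,x_1,\dots,x_{d-2},1)$, last column $(x_1,\dots,x_{d-1},1)^T$, and zeros elsewhere. Let $f(x)=-x_{d-1}$. The only feasible point is $0$, so $\inf(P)=0$.

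For $0<\varepsilon\le1$ put $x_i=\varepsilon^{2^{-i}}/d$. Then

$$\frac{x_1^2}{\varepsilon}+\sum_{i=2}^{d-1}\frac{x_i^2}{x_{i-1}+\varepsilon}\le\frac1{d^2}+\frac{d-2}d<1 .$$

By a Schur complement,

$$G(x)+\varepsilon I\succeq0,\qquad\text{while}\qquad f(x)=-\varepsilon^{2^{1-d}}/d.\tag{8}$$

This has three consequences.

*The degree $2^{d-1}-1$ in Theorem 4.2 is optimal.* By Lemma 5.1 and (8), every Laurent polynomial with values in $S^+$ that satisfies (7) has $D+1\ge2^{d-1}$. In particular, exponential dependence on $d$ is also necessary in Theorem 4.1.

*The order $d$ in Theorem 3.2 is optimal.* Suppose that a map $\Phi$ into matrices of order $d'$ gives an exact relaxation. Apply Theorem 4.2 to that relaxation and compose its multiplier with $\Phi$. This gives a multiplier for (P) of degree at most $2^{d'-1}-1$ satisfying (7). Hence $d'\ge d$.

*The number $d-1$ in Theorems 2.1 and 3.1 is optimal.* We use the following case of the error bound for symmetric cones in [10]. If a nonempty set is defined by $r$ second-order cone constraints and finitely many linear inequalities, then, within any bounded set, a point with constraint violation $O(\varepsilon)$ lies at distance $O(\varepsilon^{2^{-r}})$ from it.

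Applied to the points in (8), this shows that an exact relaxation by $r$ second-order cones and any finite number of half-spaces must have $r\ge d-1$. Such a relaxation is supplied by either part of Theorem 3.1. It is also supplied by any second-order separation of $S$ from the convex set $\{G(x):f(x)<0\}$.

Finally, some hypothesis on the cone is needed even for the existence of a polynomial multiplier.

**Example 5.2** Let $S=\operatorname{cl}\{y\in\mathbb R^3:y_2>0,\ y_3\ge y_2\exp(y_1/y_2)\}$ be the exponential cone. Put $G(x)=(-1,x,0)$ and $f(x)=-x$ for $x\in\mathbb R$. The only feasible point is $0$, so $\inf(P)=0$. For $0<x\le1$ we have $G(x)+\exp(-1/x)\,(0,0,1)\in S$. If (7) held for a Laurent polynomial with values in $S^+$, Lemma 5.1 would give

$$x\le c\exp\Bigl(-\frac1{(D+1)x}\Bigr)\qquad(0<x\le1),$$

which fails for small $x$. So the sequence provided by [4] exists for this problem, but it cannot be chosen polynomial.

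## References

[1] M. F. Atiyah, R. Bott and L. Gårding, "Lacunas for hyperbolic differential operators with constant coefficients I", *Acta Mathematica*, 124 (1970), 109-189.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program", *Journal of Mathematical Analysis and Applications*, 83 (1981), 495-530.

[4] N. Dinh, V. Jeyakumar and G. M. Lee, "Sequential Lagrangian duality for abstract convex programs without regularity condition", Applied Mathematics Report AMR03/14, University of New South Wales, 2003.

[5] L. Gårding, "An inequality for hyperbolic polynomials", *Journal of Mathematics and Mechanics*, 8 (1959), 957-965.

[6] J. W. Helton and V. Vinnikov, "Linear matrix inequality representation of sets", *Communications on Pure and Applied Mathematics*, 60 (2007), 654-674.

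[7] H. Hu, "An exact dual for second-order cone programming using only Lorentz-cone constraints", arXiv:2609.06757, 2026.

[8] A. S. Lewis, P. A. Parrilo and M. V. Ramana, "The Lax conjecture is true", *Proceedings of the American Mathematical Society*, 133 (2005), 2495-2499.

[9] M. Liu and G. Pataki, "Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming", *Mathematical Programming*, 167 (2018), 435-480.

[10] B. F. Lourenço, "Amenable cones: error bounds without constraint qualifications", *Mathematical Programming*, 186 (2021), 1-48.

[11] B. F. Lourenço, V. Roshchina and J. Saunderson, "Hyperbolicity cones are amenable", arXiv:2102.06359, 2021.

[12] J.-E. Martínez-Legaz and I. Singer, "Lexicographical separation in $\mathbb R^n$", *Linear Algebra and its Applications*, 90 (1987), 147-163.

[13] OpenAI, "A nonspectrahedral hyperbolicity cone" and "Hyperbolicity cones without semidefinite lifts", preprints, github.com/openai/math, 2026.

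[14] G. Pataki, "Strong duality in conic linear programming: facial reduction and extended duals", arXiv:1301.7717, 2013.

[15] M. V. Ramana, "An exact duality theory for semidefinite programming and its complexity implications", *Mathematical Programming*, 77 (1997), 129-162.

[16] M. V. Ramana, L. Tunçel and H. Wolkowicz, "Strong duality for semidefinite programming", *SIAM Journal on Optimization*, 7 (1997), 641-662.

[17] J. Renegar, "Hyperbolic programs, and their derivative relaxations", *Foundations of Computational Mathematics*, 6 (2006), 59-79.

[18] J. Saunderson and V. Chandrasekaran, "Terracini convexity", arXiv:2010.00805, 2020.

[19] J. F. Sturm, "Error bounds for linear matrix inequalities", *SIAM Journal on Optimization*, 10 (2000), 1228-1248.
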